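# A Short Proof of the Excess Risk Bounds for Gibbs-ERM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuzborskij, Cesa-Bianchi and Szepesvári (2019) bounded the excess risk of Gibbs-ERM with a non-convex loss in terms of the effective dimension at the minima of the regularized risk. We derive their localized and global bounds from one pointwise inequality: averaged over the sample, the Gibbs density is at least a fixed multiple of its population counterpart. This inequality follows in two lines from Hoeffding's lemma and Jensen's inequality. It removes the need for a generalization bound, algorithmic stability, KL divergence, and the transportation lemma. The resulting bounds are also sharper: at inverse temperature $\gamma$ and sample size $m$, the term $\gamma/\sqrt m$ improves to $\gamma^2/m$. We also correct three points at which the original statements are false as printed.

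## 1 Introduction

Let $S=(z_1,\dots,z_m)$ be an i.i.d. sample from a distribution on a space $\mathcal Z$, and let $\ell:\mathbb R^d\times\mathcal Z\to[0,M]$ be a measurable loss. The *risk* and the *empirical risk* of a parameter $w$ are
$$
R(w)=\mathbb E_z[\ell(w,z)],\qquad \widehat R_S(w)=\frac1m\sum_{i=1}^m\ell(w,z_i).
$$
Adding the penalty $\lambda\|w\|^2$, with $\lambda>0$, gives the regularized versions $R_\lambda$ and $\widehat R_{S,\lambda}$. For $\gamma>0$, these define the empirical and population *Gibbs densities*
$$
\widehat p_S(w)\propto e^{-\gamma\widehat R_{S,\lambda}(w)},\qquad p_\gamma(w)\propto e^{-\gamma R_\lambda(w)}.
$$
The *Gibbs-ERM* learner returns a draw from $\widehat p_S$. It models the long-run behavior of Langevin-type optimization methods (Raginsky et al., 2017).

Kuzborskij, Cesa-Bianchi and Szepesvári (2019), henceforth KCS, related the excess risk of this learner to the curvature of $R$. For a minimizer $w^\star$ of $R_\lambda$, put
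$$
H=\nabla^2R(w^\star),\qquad H_\lambda=H+2\lambda I,\qquad T=\operatorname{tr}(HH_\lambda^{-1}).
$$
The trace $T$ is the *effective dimension*. Let $\Delta(w^\star)$ be the excess risk of Gibbs-ERM conditioned on an ellipsoid of radius $r$ around $w^\star$, and let $\varepsilon(r)$ measure the error of the quadratic approximation of $R$ on that ellipsoid. Both are defined in Section 4.1. The Localized Excess Risk Bound of KCS is
$$
\Delta(w^\star)\le\frac T\gamma+\frac{\varepsilon(r)}6+\frac M2\sqrt{\frac{\gamma\varepsilon(r)}3+\frac{M^2\gamma^2}{2m}}+\frac{M^2\gamma}{2m}.\tag{1}
$$
Their Global Excess Risk Bound averages (1) over the minima and adds the probability of missing all the ellipsoids.

The proof of (1) in KCS goes through the empirical risk of the output. It first establishes a generalization bound by replace-one stability, using the transportation lemma and an estimate for ratios of partition functions. The generalization bound is then applied twice, once directly and once inside a KL divergence to a truncated Gaussian. A second transportation step and the moment formulas of Tallis (1963) finish the argument.

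### 1.1 Our Contribution

The risk $R$ does not depend on the sample, so the expected risk of the learner depends only on the *average* of its density over $S$. We bound this average from below at every point. The empirical risk of the output never has to be estimated.

**Localized excess risk.** Theorem 2 gives (1) with the same or smaller constants and without the last term. It also gives, for $T\geq 0$,
$$
\Delta(w^\star)\le\frac{T}{2\gamma}+\frac{(1+M\gamma)\,\varepsilon(r)}6+\frac{M^3\gamma^2}{8m}.\tag{2}
$$
If $\varepsilon(r)=0$ and $T>0$, the choice $\gamma=(Tm)^{1/3}/M$ yields $\frac58M(T^2/m)^{1/3}$. Tuning (1) yields the slower rate $(T^2/m)^{1/4}$.

**Global excess risk.** The same pointwise inequality gives the global bound (Theorem 3). It also closes a gap in the original proof, which decomposes an expectation under $\widehat p_S$ using probabilities computed under $p_\gamma$.

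**Corrections to the statements.** Three points in KCS cannot be taken literally. Section 5.5 gives a counterexample for each.

1. Inequality (1) needs $T\ge0$. The proof in KCS tacitly uses the stronger condition $H\succeq0$. Our theorems hold for either sign of $T$.
2. The eigenvalue in the definition of $\varepsilon(r)$ must be the smallest eigenvalue of $H$, rather than the smallest non-zero one. Their Taylor estimate needs this too.
3. The estimate for the probability of missing all the ellipsoids, which accompanies their global bound, is false. Proposition 4 replaces it.

### 1.2 Additional Related Work

From KCS we keep the truncated Gaussian as an object of comparison, the Taylor estimate, and the decomposition over ellipsoids. We know of no earlier proof of (1) other than theirs. There are other routes to the generalization bound (Xu and Raginsky, 2017; Aminian et al., 2022). In particular, Aminian et al. express the generalization error as a symmetrized KL divergence. Such results can replace the stability argument, but they leave the rest of the proof in place.

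The use of $p_\gamma$ as a reference density comes from localized PAC-Bayesian analysis (Catoni, 2007; Lever et al., 2013). Zhu and Bu (2024) show that $\widehat p_S/p_\gamma\to1$ as $m\to\infty$ for fixed $\gamma$, and they study the Jensen gap of $\ln\widehat p_S$. Spokoiny (2022) bounds the error of Laplace approximation in terms of an effective dimension.

Our ingredients are classical. The inequality $\mathbb E\ln Z\le\ln\mathbb EZ$ is the annealed bound of statistical mechanics. Applying Jensen's inequality to a random normalizing constant to obtain a minorization is familiar from particle Gibbs samplers (Lindsten et al., 2015; Andrieu et al., 2018). Comparing two distributions through a common component goes back to Doeblin.

## 2 Preliminaries

We assume that $R$ is twice differentiable. For a positive definite matrix $B$, write $\|u\|_B^2=u^\top Bu$. Expectation under a density $p$ is written $\mathbb E_p$. For a set $A\subseteq\mathbb R^d$ of positive Lebesgue measure, $\widehat p_{S|A}$ and $p_{\gamma|A}$ are the Gibbs densities conditioned on $A$. We abbreviate
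$$
\beta=\frac{M^2\gamma^2}{8m},\qquad \phi(t)=1-e^{-t}=\int_0^te^{-s}\,ds\quad(t\ge0).
$$
The function $\phi$ is increasing and concave, and
$$
\phi(t)\le\min\big\{t,\sqrt{t/2}\big\}.\tag{3}
$$
The second bound is the Cauchy–Schwarz inequality, since $\int_0^\infty e^{-2s}ds=1/2$.

## 3 Sketch of the Analysis

The sample enters the analysis only through the following lemma, proved in Section 5.2.

**Lemma 1 (Averaged Gibbs density).** *For every set $A$ of positive Lebesgue measure and every $w\in A$,*
$$
\mathbb E_S\big[\widehat p_{S|A}(w)\big]\ge e^{-\beta}\,p_{\gamma|A}(w).
$$

A lower bound suffices because both densities integrate to one. They share all but a fraction $\phi(\beta)$ of their mass, and that fraction costs at most $M\phi(\beta)$ in risk.

For the localized bound, $A$ is an ellipsoid on which $R_\lambda$ is nearly quadratic. The averaged density then shares most of its mass with a truncated Gaussian, whose moments are determined by symmetry. For the global bound, we take $A=\mathbb R^d$ and split the space into ellipsoids after the sample has been averaged out.

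## 4 Main results

### 4.1 Local analysis

Fix $r>0$ and a local minimizer $w^\star$ of $R_\lambda$ with $H_\lambda\succ0$. Define
$$
\mathcal E=\{w:\|w-w^\star\|_{H_\lambda}\le r\},\qquad
\Delta(w^\star)=\mathbb E_S\,\mathbb E_{\widehat p_{S|\mathcal E}}[R]-R(w^\star).
$$
As in KCS, we assume that the Hessian is *locally Lipschitz*:
$$
\|\nabla^2R(w)-H\|_2\le L(r)\,\|w-w^\star\|\qquad\text{for all }w\in\mathcal E.\tag{4}
$$
With $\lambda_{\min}$ the smallest eigenvalue of $H$, set
$$
\varepsilon(r)=L(r)\left(\frac r{\sqrt{\lambda_{\min}+2\lambda}}\right)^3.
$$
KCS write $\lambda$ in place of $2\lambda$, which only enlarges $\varepsilon(r)$.

**Theorem 2 (Localized excess risk).** *There is a number $\theta\in(0,1]$, depending only on $d$ and $\gamma r^2$, such that*
$$
\Delta(w^\star)\le\frac{\theta\,T}{2\gamma}+\frac{\varepsilon(r)}6+M\,\phi\!\left(\frac{\gamma\varepsilon(r)}6+\frac{M^2\gamma^2}{8m}\right).
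$$

For $T\ge0$, the first bound in (3) gives (2). The second gives
$$
\Delta(w^\star)\le\frac T{2\gamma}+\frac{\varepsilon(r)}6+\frac M2\sqrt{\frac{\gamma\varepsilon(r)}3+\frac{M^2\gamma^2}{4m}},
$$
which implies (1) term by term.

### 4.2 Global analysis

Now suppose that every local minimizer of $R_\lambda$ satisfies $H_\lambda\succ0$ and (4). The minimizers are then isolated, so they form a countable family $(w_i^\star)_{i\in\mathcal I}$. We attach the index $i$ to the associated quantities.

Let $r>0$ be such that the ellipsoids $\mathcal E_i$ are pairwise disjoint up to null sets. This is the role of the condition $r\le r_0$ in KCS. Write $\mathbb P_\gamma$ for probability under $p_\gamma$, and define
$$
\mathcal C(r)=\mathbb R^d\setminus\bigcup_i\mathcal E_i,\qquad
\pi(i)=\frac{\mathbb P_\gamma(\mathcal E_i)}{\sum_j\mathbb P_\gamma(\mathcal E_j)},\qquad
\Delta(\pi)=\mathbb E_S\,\mathbb E_{\widehat p_S}[R]-\sum_i\pi(i)R(w_i^\star).
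$$

**Theorem 3 (Global excess risk).** *Let $\overline T$ and $\overline\varepsilon$ be the means of $T_i$ and $\varepsilon_i(r)$ under $\pi$, and let $\theta$ be as in Theorem 2. Then*
$$
\Delta(\pi)\le\frac{\theta\,\overline T}{2\gamma}+\frac{\overline\varepsilon}6+M\phi\!\left(\frac{\gamma\overline\varepsilon}6\right)+M\phi(\beta)+M\,\mathbb P_\gamma(\mathcal C(r)).
$$

For $\overline T\ge0$, inequality (3) turns this into
$$
\Delta(\pi)\le\frac{\overline T}{2\gamma}+\frac{M^2\gamma}{4\sqrt m}+\frac{\overline\varepsilon}6+M\sqrt{\frac{\gamma\overline\varepsilon}{12}}+M\,\mathbb P_\gamma(\mathcal C(r)).
$$
This is the global bound of KCS with explicit constants. (Their global section takes the eigenvalue in $\varepsilon_i(r)$ from $H_{\lambda,i}$. For $H_i\succeq0$, their quantity and ours differ by a factor of at most $(3/2)^{3/2}$, which their unspecified constant absorbs.)

The last term can be estimated as follows.

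**Proposition 4 (Complement of the ellipsoids).** *There are constants $a,K>0$, depending on $R_\lambda$ but not on $\gamma$ or $r$, such that $\mathbb P_\gamma(\mathcal C(r))\le Ke^{-a\gamma r^2}$.*

In particular, this term vanishes as $\gamma\to\infty$ under the tuning $r=\gamma^{(p-1)/2}$, $0<p\le1/3$, proposed by KCS.

**Remark 5 (Pseudo excess risk).** Since $\phi$ is concave, Theorem 2 can be averaged over any fixed distribution on $\mathcal I$. Weights proportional to $\det(H_{\lambda,i})^{-1/2}$ on the global minimizers give the bound of KCS on the asymptotic pseudo excess risk.

## 5 Proofs

### 5.1 Common Tools

**Hoeffding's lemma** (Boucheron et al., 2013, Lemma 2.2). If $X$ takes values in $[0,M]$, then $\mathbb E\,e^{s(X-\mathbb EX)}\le e^{s^2M^2/8}$ for every real $s$.

**Shared mass.** If probability densities $p_1,p_2,\mu$ satisfy $p_1\ge e^{-t}\mu$ and $p_2\ge e^{-t}\mu$, then $0\le R\le M$ gives
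$$
\mathbb E_{p_1}[R]-\mathbb E_{p_2}[R]\le\int R\,(p_1-e^{-t}\mu)\le M\phi(t).\tag{5}
$$

**Taylor expansion.** Put $u=w-w^\star$ and define the remainder $\rho$ by
$$
R(w)=R(w^\star)+\nabla R(w^\star)^\top u+\tfrac12u^\top Hu+\rho(w).\tag{6}
$$
On $\mathcal E$ we have $(\lambda_{\min}+2\lambda)\|u\|^2\le r^2$, so (4) gives
$$
|\rho(w)|\le L(r)\|u\|^3\int_0^1t(1-t)\,dt\le\frac{\varepsilon(r)}6.\tag{7}
$$
The penalty is quadratic and $\nabla R_\lambda(w^\star)=0$. Hence $R_\lambda=Q+\rho$, where $Q(w)=R_\lambda(w^\star)+\frac12\|u\|^2_{H_\lambda}$.

### 5.2 The Averaged Gibbs Density

**Lemma 1 (restated).** *On $A$ we have $\mathbb E_S[\widehat p_{S|A}]\ge e^{-\beta}p_{\gamma|A}$.*

*Proof.* Let $Z_S=\int_Ae^{-\gamma\widehat R_{S,\lambda}}$ and $Z=\int_Ae^{-\gamma R_\lambda}$. Both are positive and finite, and $|\ln(Z_S/Z)|\le\gamma M$, so the expectations below exist.

For fixed $w$, apply Hoeffding's lemma with $s=-\gamma/m$ to each of the $m$ independent losses. This gives $\mathbb E_S\,e^{-\gamma\widehat R_{S,\lambda}(w)}\le e^\beta e^{-\gamma R_\lambda(w)}$, and integrating over $A$ gives $\mathbb E_SZ_S\le e^\beta Z$. By Jensen's inequality, used twice,
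$$
\ln\mathbb E_S\big[\widehat p_{S|A}(w)\big]
\ \ge\ -\gamma R_\lambda(w)-\mathbb E_S\ln Z_S
\ \ge\ -\gamma R_\lambda(w)-\ln\mathbb E_SZ_S
\ \ge\ \ln p_{\gamma|A}(w)-\beta.\qquad\blacksquare
$$

### 5.3 Localized Excess Risk Bound

**Theorem 2 (restated).** *With $\delta=\varepsilon(r)/6$, we have $\Delta(w^\star)\le\theta T/(2\gamma)+\delta+M\phi(\gamma\delta+\beta)$.*

*Proof.* Let $q$ and $\mu$ be the probability densities on $\mathcal E$ given by
$$
q\propto e^{-\gamma Q},\qquad \mu\propto f:=\max\{e^{-\gamma R_\lambda},e^{-\gamma Q}\}.
$$
By (7), both $e^{-\gamma R_\lambda}$ and $e^{-\gamma Q}$ lie between $e^{-\gamma\delta}f$ and $f$. Use the lower bound for these functions and the upper bound for their integrals to get
$$
p_{\gamma|\mathcal E}\ge e^{-\gamma\delta}\mu,\qquad q\ge e^{-\gamma\delta}\mu.\tag{8}
$$
By Lemma 1, the densities $\mathbb E_S[\widehat p_{S|\mathcal E}]$ and $q$ are therefore both at least $e^{-\gamma\delta-\beta}\mu$. So Fubini's theorem and (5) give
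$$
\mathbb E_S\,\mathbb E_{\widehat p_{S|\mathcal E}}[R]-\mathbb E_q[R]\le M\phi(\gamma\delta+\beta).\tag{9}
$$

Under $q$, the vector $v=\sqrt\gamma\,H_\lambda^{1/2}u$ is a standard Gaussian conditioned on $\|v\|^2\le\gamma r^2$. Its law is invariant under orthogonal maps, so $\mathbb E_q[v]=0$ and $\mathbb E_q[vv^\top]=\theta I$, where $\theta=\mathbb E_q\|v\|^2/d$. We have $\theta\le1$, because conditioning a random variable to lie below a threshold cannot increase its mean.

Thus $\mathbb E_q[u]=0$ and $\mathbb E_q[uu^\top]=\theta H_\lambda^{-1}/\gamma$. Taking expectations in (6) and using (7),
$$
\mathbb E_q[R]-R(w^\star)\le\frac{\theta\,T}{2\gamma}+\delta.\tag{10}
$$
Adding (9) and (10) proves the theorem. $\blacksquare$

### 5.4 Global Excess Risk Bound

*Proof of Theorem 3.* Lemma 1 with $A=\mathbb R^d$, followed by (5) with $p_2=\mu=p_\gamma$, gives
$$
\mathbb E_S\,\mathbb E_{\widehat p_S}[R]\le\mathbb E_{p_\gamma}[R]+M\phi(\beta).
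$$
The ellipsoids are disjoint up to null sets, so $\mathbb P_\gamma(\mathcal E_i)\le\pi(i)$. Since $0\le R\le M$,
$$
\mathbb E_{p_\gamma}[R]\le\sum_i\pi(i)\,\mathbb E_{p_{\gamma|\mathcal E_i}}[R]+M\,\mathbb P_\gamma(\mathcal C(r)).
$$
At each minimizer, (5), (8) and (10) give
$$
\mathbb E_{p_{\gamma|\mathcal E_i}}[R]\le R(w_i^\star)+\frac{\theta\,T_i}{2\gamma}+\frac{\varepsilon_i(r)}6+M\phi\!\left(\frac{\gamma\varepsilon_i(r)}6\right),
$$
with the same $\theta$ for every $i$. Combine the three displays and use the concavity of $\phi$. $\blacksquare$

*Proof of Proposition 4.* The function $R_\lambda$ is continuous and tends to infinity with $\|w\|$. Its global minimizers therefore form a non-empty compact set. They are isolated, so there are finitely many, say $N$.

For each global minimizer put $D_i(w)=\|w-w_i^\star\|^2_{H_{\lambda,i}}$, and let $D=\min_iD_i$. The ratio $(R_\lambda-\min R_\lambda)/D$ is continuous and positive away from these $N$ points, and tends to $1/2$ at each of them. For large $\|w\|$ it is bounded above and away from zero, because $R_\lambda(w)=\lambda\|w\|^2+O(1)$. Hence there are $a,b>0$ with
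$$
2aD\le R_\lambda-\min R_\lambda\le bD\qquad\text{on }\mathbb R^d.
$$
Since $D>r^2$ on $\mathcal C(r)$,
$$
\mathbb P_\gamma(\mathcal C(r))
\le e^{-a\gamma r^2}\frac{\int e^{-a\gamma D}}{\int e^{-b\gamma D}}
\le e^{-a\gamma r^2}\sum_i\frac{\int e^{-a\gamma D_i}}{\int e^{-b\gamma D_i}}
=N\left(\frac ba\right)^{d/2}e^{-a\gamma r^2}.\qquad\blacksquare
$$

### 5.5 Counterexamples to the Uncorrected Statements

These examples justify the corrections in Section 1.1 and are not used in the proofs above. In each one the loss does not depend on $z$, so $\widehat p_S=p_\gamma$.

**Negative trace.** Take $d=1$, $\ell(w,z)=1+\cos w$ and $\lambda=2$. Then $w^\star=0$ and $T=-1/3$. Fix $\gamma$, and let $r\to0$ and $m\to\infty$. The left side of (1) tends to $0$, while the right side tends to $-1/(3\gamma)$.

**Smallest non-zero eigenvalue.** Let $\psi:[0,\infty)\to[0,1]$ be smooth, with $\psi(t)=t$ on $[0,1/2]$. For $w=(x,y)$ and $h>0$, take
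$$
\ell(w,z)=\psi(hx^2)+\frac{y^4}{1+y^4},\qquad\lambda=\frac1h,\qquad r=1,\qquad\gamma=2.
$$
Then $w^\star=0$, $H=\operatorname{diag}(2h,0)$ and $\mathcal E=\{hx^2+\lambda\|w\|^2\le1/2\}$. The loss is quadratic in $x$ on $\mathcal E$, so (4) holds with a constant independent of $h$. If $\varepsilon(r)$ is computed from the non-zero eigenvalue $2h$, the right side of (1) tends to $1/2$ as $h,m\to\infty$.

However, $0\le R_\lambda\le3/2$ on $\mathcal E$, so $p_{\gamma|\mathcal E}$ is at most $e^3$ times the uniform density on $\mathcal E$. The semi-axis of $\mathcal E$ in the direction $y$ is $\sqrt{h/2}$. Hence $|y|\to\infty$ in probability, and $\liminf\Delta(w^\star)\ge1$.

**Probability of the complement.** KCS state that, for a constant $\alpha_{d/2}>0$ depending only on $d$,
$$
\mathbb P_\gamma(\mathcal C(r))\le1-\big(1-de^{-r^2\gamma\alpha_{d/2}}\big)\sum_ie^{-\gamma\varepsilon_i(r)/3}.
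$$
Take $d=1$, $\ell(w,z)=1+\cos w$ and $\lambda=1/4$. Then $R_\lambda$ has exactly two local minimizers, both non-degenerate. With $r=\gamma^{-2/5}$ and $\gamma\to\infty$, we have $\gamma r^2\to\infty$ and $\gamma\varepsilon_i(r)\to0$. The right side therefore tends to $-1$.
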